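# Kernels Are Necessary and Sufficient for Fast Incremental Quadrature of Infinitely Wide Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel quadrature for an infinitely wide model $\int\varphi(x;v)\,d\mu(v)$ starts from a bounded kernel on the parameter space whose Hilbert space contains the features. We ask whether such a kernel is only a device of the analysis, or whether fast convergence forces it to exist. We study rules that grow an equally weighted network by keeping one of $q$ random candidates at each step. We prove that error $O(1/p)$ at all widths $p$ is attainable for every $\mu$ if and only if such a kernel exists. Two candidates suffice, with no logarithmic factor and no interior-point condition. The optimal constant is then, within universal factors, the smallest possible product of the two embedding constants of the kernel. We also determine the minimax $L^2$ error up to each width, whether or not a kernel exists. For ReLU networks on the $m$-sphere, the rate is $1/p$ for $m\le2$, $(\log p)/p$ for $m=3$, and $p^{-1/2-3/(2m)}$ for $m\ge4$.

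## 1 Introduction

We consider approximating $S[\mu]=\int\varphi(\cdot;v)\,d\mu(v)$ by a finite network $\frac1p\sum_{j\le p}\varphi(\cdot;v_j)$. Independent sampling gives Barron's rate $O(1/\sqrt p)$ (Barron, 1993). To improve on it, Sonoda (2019) placed a kernel $K$ on the parameter space. His Theorem 3.1 puts the resulting maximum mean discrepancy (MMD) between the function norm and the total variation norm:

$$\|S[\mu]\|_{\mathcal F}\le C_{K\to\mathcal F}\|K[\mu]\|_K,\qquad \|K[\mu]\|_K\le C_{TV\to K}\|\mu\|_{TV},$$

where

$$C_{TV\to K}=\sup_v\sqrt{K(v,v)},\qquad C_{K\to\mathcal F}=\big\|x\mapsto\|\varphi(x;\cdot)\|_K\big\|_{\mathcal F}.\tag{1}$$

His estimation bound assumes that both constants are finite. His practical method, Algorithm 3, draws $q$ fresh candidates at each step, keeps one, and weights all kept neurons equally. The width need not be fixed in advance.

The fast rates in that work come from an interior-point condition, as in kernel herding (Chen et al., 2010). When each step adds one neuron, this condition fails for continuous kernels of infinite rank on compact spaces (Bach et al., 2012). It is therefore unclear what the constants (1) have to do with the speed of the algorithm. A selection rule can also be designed without any kernel. This suggests our question:

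> *Which feature maps admit a $q$-candidate rule with error $O(1/p)$, and must there be a kernel behind it?*

We show that the smallest product $C_{TV\to K}C_{K\to\mathcal F}$ answers both parts.

**Contributions.** (1) For every bounded kernel and every distribution, we construct a two-candidate rule that integrates each function of the RKHS with root mean square error $O(1/p)$, for all $p$ and with a universal constant. (2) We prove the converse. If no kernel makes (1) finite, then a single distribution defeats every rule with every finite $q$. (3) We determine the minimax $L^2$ error up to every width, and evaluate it for neural networks.

**Related Works.** Greedy MMD minimization over random candidates has guarantees at the Monte Carlo scale (Teymur et al., 2021). Kernel thinning integrates a fixed RKHS function with error $O(\sqrt{\log p}/p)$ (Dwivedi and Mackey, 2022), and Gram–Schmidt variants remove the logarithm (Carrell et al., 2025). To reach this accuracy from independent samples, these methods compress about $p^2$ points to a prescribed size $p$.

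Choosing between two samples goes back to Azar et al. (1999). Dwivedi et al. (2019) introduced it into discrepancy theory, and we use their thinning step. They and Ezeunala et al. (2026) come within polylogarithmic factors of $1/p$ for the uniform law on a cube. Smirnov and Vershynin (2025) and Lei (2026) treat a two-sample version. We know of no earlier two-candidate bound without logarithms for general kernels, and of no characterization of the classes that admit one.

The duality behind our converse is known in finite dimension. It is the trace-norm formula for the factorization norm $\gamma_2$ (Lee et al., 2008), whose centered form Nikolov and Tang (2024) used to characterize unbiased private mean estimation. We combine it with the equalization principle of optimal design (Kiefer and Wolfowitz, 1960).

**Notation.** We write $\mu[g]=\int g\,d\mu$. The symbol $|\cdot|$ denotes the norm of $\ell^2$ or $\mathbb R^p$, and $\|\cdot\|$ that of $L^2(\mathbb P)$. For a positive operator $B$, we put $\|z\|_B^2=\langle z,Bz\rangle$. The letter $C$ without a subscript denotes a universal constant.

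## 2 Setup

**Learning model.** Let $\mathcal X$ and $\mathcal V$ be Borel subsets of Euclidean spaces, and let $\mathbb P$ be a probability distribution on $\mathcal X$. The feature map $\varphi:\mathcal X\times\mathcal V\to\mathbb R$ is bounded, continuous in $x$ and Borel in $v$. We write $\varphi_v=\varphi(\cdot;v)$. The space $\mathcal F$ is either $L^2(\mathbb P)$ or $L^\infty$, the latter with the supremum norm on $\mathcal X$. Parameter distributions $\mu$ are probability measures, except in § 3.3.

**Quadrature problem.** At step $j$, a *$q$-candidate rule for $\mu$* receives $q$ fresh independent samples from $\mu$ and selects one of them as $v_j$. It may use $\mu$, $\varphi$, everything seen so far, and additional randomness. Sonoda's Algorithm 3 with proposal $\mu$ is an example. Put $\mu_p=\frac1p\sum_{j\le p}\delta_{v_j}$ and

$$\mathrm{err}_p=\Big\|x\mapsto\big(\mathbb E|S[\mu_p](x)-S[\mu](x)|^2\big)^{1/2}\Big\|_{\mathcal F}.$$

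For $\mathcal F=L^\infty$ the supremum is outside the expectation, as is usual for randomized integration. Since the network may be stopped at any width, we measure

$$\mathcal E_q(p)=\sup_\mu\ \inf_{\text{rules}}\ \max_{j\le p}\ j\cdot\mathrm{err}_j .$$

We define $\mathcal E_q(\infty)$ in the same way, with a supremum over all $j$.

**Auxiliary metrics.** A *kernel* is a function $K(v,v')=\langle\phi(v),\phi(v')\rangle$ with a Borel map $\phi:\mathcal V\to\ell^2$. A *factorization* of $\varphi$ is an identity

$$\varphi(x;v)=c(x)+\langle a(x),\phi(v)\rangle\quad\text{for all }v,\tag{2}$$

with Borel maps $a,c,\phi$. It is required for all $x$ if $\mathcal F=L^\infty$, and for $\mathbb P$-almost all $x$ otherwise. Define

$$\Gamma_{\mathcal F}=\inf_{(2)}\ \sup_v|\phi(v)|\cdot\big\||a|\big\|_{\mathcal F}\in[0,\infty].$$

This is the smallest product of the constants (1) after subtracting an offset $c(x)$, which every rule integrates exactly. Replacing $K$ by $K+1$ absorbs the offset. Hence $\Gamma_{\mathcal F}<\infty$ exactly when some kernel makes both constants in (1) finite.

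Let $C_\mu$ be the covariance operator of $\varphi_v\in L^2(\mathbb P)$ under $\mu$, with eigenvalues $s_1(\mu)^2\ge s_2(\mu)^2\ge\cdots$. Put

$$J_p(\mu)=\inf_{r\ge0}\Big\{\sum_{i\le r}s_i(\mu)+\Big(p\sum_{i>r}s_i(\mu)^2\Big)^{1/2}\Big\},\qquad J_p=\sup_\mu J_p(\mu).$$

The sequence $J_p$ is finite and nondecreasing.

## 3 Two-Candidate Kernel Quadrature

### 3.1 Quick Review of Online Balancing

For vectors in the unit ball, signs can be chosen online so that every signed partial sum is $O(1)$-subgaussian (Kulkarni et al., 2024). This does not solve our problem. A choice between two vectors $\xi$ and $\xi'$ controls only the sign of $(\xi-\xi')/2$, while the half-sums form a free random walk.

Linear feedback, as in Alweiss et al. (2021), can pull that walk back. But two candidates supply only a bounded force, and over an infinite horizon the feedback will sometimes ask for more. Making such events rare enough for a union bound costs a logarithm. We allow them to happen, and pass the unpaid force to a second, slower feedback loop, then to a third, and so on. The Gaussian Poincaré inequality shows that each loop receives an input with much smaller covariance than the previous one.

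### 3.2 Quadrature for Probability Distributions

**Theorem 3.1.** *Let $\xi:\mathcal V\to\ell^2$ be Borel, with $|\xi|\le1$ and $\mu[\xi]=0$, and let $0<\delta\le1/2$. There is a two-candidate rule such that, for all $p\ge1$ and $\theta\in\ell^2$,*

$$\Big(\mathbb E\Big\langle\theta,\sum_{j\le p}\xi(v_j)\Big\rangle^2\Big)^{1/2}\le\min\Big\{\frac{453}{\delta}|\theta|,\ 11\sqrt{p\,\mu[\langle\theta,\xi\rangle^2]}\Big\}.$$

*Given $v_1,\dots,v_{t-1}$, the law of $v_t$ has a $\mu$-density with values in $[1-\delta,1+\delta]$.*

See Appendix B for the proof. The rule has the following form.

> **Algorithm 1.** For $t=1,2,\dots$:
>
> 1. From $v_1,\dots,v_{t-1}$, form the function $u_t:\mathcal V\to[-\delta/2,\delta/2]$ in (8). Let $h_t=1+u_t-\mu[u_t]$.
> 2. Draw $v,v'\sim\mu$ independently.
> 3. With probability $h_t(v)-\delta$, let $v_t=v$. Otherwise let $v_t=v'$.

The first candidate is rejected with total probability $\delta$, so $v_t$ has conditional density $h_t$. Taking $\delta=1/2$ and $\xi=(\phi-\mu[\phi])/(2C_{TV\to K})$ gives the following.

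**Corollary 3.2.** *For every bounded kernel $K$ and every $\mu$, one two-candidate rule satisfies*

$$\big(\mathbb E|\mu_p[g]-\mu[g]|^2\big)^{1/2}\le\frac{2000\,C_{TV\to K}\|g\|_K}{p}$$

*for all $p\ge1$ and all $g$ in the RKHS of $K$.*

### 3.3 Quadrature for Signed Parameter Distributions

The construction also works with a fixed proposal $\mathbb Q$. Let $d\mu=\varrho\,d\mathbb Q$ be a signed measure with $|\varrho|\le\Lambda/4$. Attach a fair sign $s$ to each candidate from $\mathbb Q$. Then $S[\mu]$ is the mean of $s\Lambda\varphi_v$ under the density $1+s\varrho(v)/\Lambda$.

Apply Theorem 3.1 to this law, with $\delta=1/5$ and the centered, normalized version of $s\phi(v)$. The resulting conditional densities $h$ relative to the proposal lie in $[3/5,3/2]$. They are realized by keeping the first of two candidates with probability $h-1/2$. We obtain networks with weights $\pm\Lambda/p$ and error at most $C\Lambda\,C_{TV\to K}C_{K\to\mathcal F}/p$.

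## 4 Convergence Analysis

We first express the best kernel constant in spectral terms.

**Proposition 4.1.** *We have*

$$\Gamma_{L^2(\mathbb P)}=\sup_\mu\sum_is_i(\mu)=\lim_{p\to\infty}J_p,\qquad\Gamma_{L^\infty}=\sup_{\mathbb P}\Gamma_{L^2(\mathbb P)}.$$

See Appendix C for the proof. The next theorem answers the question of § 1.

**Theorem 4.2 (Kernels are necessary and sufficient).** *For $\mathcal F=L^2(\mathbb P)$ or $L^\infty$, the following are equivalent.*

1. *Some kernel satisfies $C_{TV\to K}<\infty$ and $C_{K\to\mathcal F}<\infty$.*
2. *For every $\mu$, some two-candidate rule has $\mathrm{err}_p=O(1/p)$.*
3. *For every $\mu$, there are a finite $q$ and a $q$-candidate rule with $\mathrm{err}_p=O(1/p)$.*

*Moreover, for every $q\ge2$,*

$$\frac{\Gamma_{\mathcal F}}{2\sqrt{q-1}}\le\mathcal E_q(\infty)\le2000\,\Gamma_{\mathcal F}.\tag{3}$$

See Appendix D for the proof. In the third condition, both $q$ and the implied constant may depend on $\mu$.

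Taking $\mathcal X=\mathbb N$ gives a statement about integration alone. A countable, uniformly bounded class of Borel functions can be integrated by such rules at rate $1/p$, under every distribution, exactly when it lies in a ball of the RKHS of a bounded kernel.

For $L^2(\mathbb P)$ we can determine the error whether or not a kernel exists.

**Theorem 4.3 (Minimax error up to each width).** *Let $\mathcal F=L^2(\mathbb P)$. For all $p\ge1$ and $q\ge2$,*

$$\frac{J_p}{13\sqrt q}\le\mathcal E_q(p)\le CJ_p.$$

*For each $\mu$, a single two-candidate rule has $\mathrm{err}_p\le CJ_p/p$ for all $p$.*

See Appendix D for the proof. The choice $r=0$ in $J_p$ recovers Barron's rate. In general, the first $r$ principal directions are balanced at cost $\sum_{i\le r}s_i/p$, and the others contribute their Monte Carlo error.

## 5 Examples

Let $\mathcal X=\mathcal V=\mathbb S^m\subset\mathbb R^{m+1}$, which models $m$ inputs and a bias. Let $\mathbb P$ be uniform and $\varphi(x;v)=\sigma(x\cdot v)$, with $\sigma$ continuous. Expand $\sigma\sim\sum_{n\ge0}\sigma_nG_n$ in the Gegenbauer polynomials of $\mathbb S^m$, normalized by $G_n(1)=1$.

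**Proposition 5.1.**

(i) *We have $\Gamma_{L^2(\mathbb P)}=\Gamma_{L^\infty}=\sum_{n\ge1}|\sigma_n|$.*

(ii) *Let $\sigma(t)=\max(t,0)^k$ with an integer $k\ge1$, and let $\mathcal F=L^2(\mathbb P)$. For $p,q\ge2$, with constants depending on $m,k,q$,*

$$\frac{\mathcal E_q(p)}p\asymp\begin{cases}1/p,&m\le2k,\\ (\log p)/p,&m=2k+1,\\ p^{-\frac12-\frac{2k+1}{2m}},&m\ge2k+2.\end{cases}$$

*The lower bounds already hold for the uniform $\mu$.*

(iii) *The constant in* (i) *is bounded uniformly in $m$ if and only if $\sigma(t)=\sum_na_nt^n$ on $[-1,1]$ with $\sum_n|a_n|<\infty$.*

See Appendix E for the proof. The optimal kernel in (i) is $\sum_{n\ge1}|\sigma_n|G_n(v\cdot v')$. As an integral operator, it is the square root of the centered version of Sonoda's unitary kernel $\langle\varphi_v,\varphi_{v'}\rangle$.

For ReLU, the constants (1) can both be finite exactly when $m\le2$. For $m\ge4$, two candidates and equal weights reach the exponent that Siegel and Xu (2024) proved optimal for freely chosen neurons with bounded total weight. At $m=3$ that exponent is $1$, and candidate rules lose exactly one logarithm.

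Part (iii) and Theorem 4.2 identify when the rate $1/p$ has a dimension-free constant. For $\sigma(t)=\tanh(Rt)$ with $R>0$, this happens exactly when $R<\pi/2$.

## 6 Conclusion

The product $C_{TV\to K}C_{K\to\mathcal F}$, minimized over kernels, is the optimal constant of two-candidate quadrature up to universal factors. When it is infinite, no fixed number of candidates restores the rate $1/p$.

Our lower bounds concern all widths up to $p$, rather than one width announced in advance. We have not determined the sharp dependence on $q$. The feedback in Algorithm 1 is an explicit conditional expectation, but we make no claim about its computational cost. We also do not claim that greedy selection attains our upper bounds.

## References

- R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM J. Comput.*, 1999.
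- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. *ICML*, 2025.
- Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. *UAI*, 2010.
- R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields*, 2019.
- R. Dwivedi, L. Mackey. Generalized kernel thinning. *ICLR*, 2022.
- E. Ezeunala, A. V. Jha, H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921, 2026.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.
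- B. Hassibi, A. H. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.*, 1996.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- J. Kulkarni, V. Reis, T. Rothvoss. Optimal online discrepancy minimization. *STOC*, 2024.
- T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.
- Y. Lei. Tusnády's problem and online two-sample thinning. arXiv:2611.08455, 2026.
- Yu. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
- A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
- I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.
- J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 2024.
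- G. Smirnov, R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.
- S. Sonoda. Fast approximation and estimation bounds of kernel quadrature for infinitely wide models. arXiv:1902.00648, 2019 (revised 2020).
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- O. Teymur, J. Gorham, M. Riabiz, C. J. Oates. Optimal quantisation of probability measures using maximum mean discrepancy. *AISTATS*, 2021.

## Appendix A. Fundamental Tools

**Proposition A.1 (Gaussian Poincaré inequality).** *If $F:\mathbb R^p\to\mathbb R$ is Lipschitz and $\gamma\sim N(0,I_p)$, then $\operatorname{Var}F(\gamma)\le\mathbb E|\nabla F(\gamma)|^2$.*

**Proposition A.2 (Fan, 1953).** *Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be convex. Suppose $\Psi:\mathcal K\times\mathcal M\to\mathbb R$ is convex and lower semicontinuous in its first argument and affine in its second. Then $\min_{\mathcal K}\sup_{\mathcal M}\Psi=\sup_{\mathcal M}\min_{\mathcal K}\Psi$.*

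**Proposition A.3 (Spherical harmonics).** *Let $N_n\asymp n^{m-1}$ be the dimension of the space of degree-$n$ harmonics on $\mathbb S^m$.*

(i) *The integral operator with kernel $\sigma(x\cdot v)$ acts on this space as $\sigma_n/N_n$. Also $G_n(x\cdot v)=\langle H_n(x),H_n(v)\rangle$ for a continuous map $H_n$ with $|H_n|=1$.*

(ii) (Bach, 2017, Appendix D.) *For $\sigma(t)=\max(t,0)^k$ and $n>k$, we have $\sigma_n=0$ if $n-k$ is even, and $|\sigma_n|/N_n\asymp n^{-(m+2k+1)/2}$ otherwise.*

(iii) (Schoenberg, 1942.) *For fixed $|t|<1$, we have $\sup_n|G_n(t)-t^n|\to0$ as $m\to\infty$.*

## Appendix B. Proof of Theorem 3.1

We first control an auxiliary Gaussian walk by a bounded force. We then realize the quadrature error as a conditional expectation of that walk.

### B.1 A cascade of clipped feedback loops

**Lemma B.1.** *Let $0<b\le1$, and let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussians. There are Borel functions*

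$$g_t=g_t(\gamma_1,\dots,\gamma_{t-1};\xi_1,\dots,\xi_t),\qquad|g_t|\le b,$$

*such that, for every fixed sequence $(\xi_t)$ in the unit ball of $\ell^2$, the sums $W_p=\sum_{t\le p}(\gamma_t+g_t)\xi_t$ satisfy*

$$\big(\mathbb E\langle\theta,W_p\rangle^2\big)^{1/2}\le\min\Big\{\frac{16}b|\theta|,\ \frac83\Big(\sum_{t\le p}\langle\theta,\xi_t\rangle^2\Big)^{1/2}\Big\}.$$

The energy inequality (6) below is the one behind the $H^\infty$ optimality of the LMS filter (Hassibi et al., 1996). Repeatedly truncating and passing on the excess is familiar from Lyubarskii and Vershynin (2010).

*Proof.* For $\ell\ge1$ put $b_\ell=2^{-\ell}b$ and $\eta_\ell=b_\ell^2/16$. Let $\operatorname{clip}_\ell$ be the projection onto $[-b_\ell,b_\ell]$. Starting from $r^0_t=\gamma_t$ and $Y^\ell_0=0$, define

$$z^\ell_t=\eta_\ell\langle Y^\ell_{t-1},\xi_t\rangle,\qquad Y^\ell_t=Y^\ell_{t-1}+(r^{\ell-1}_t-z^\ell_t)\xi_t,\qquad r^\ell_t=z^\ell_t-\operatorname{clip}_\ell(z^\ell_t).\tag{4}$$

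Let $g_t=-\sum_{\ell\ge1}\operatorname{clip}_\ell(z_t^\ell)$. It depends only on the stated variables, and $|g_t|\le b$.

By induction on $\ell$, we have $z^\ell_t=r^\ell_t=0$ for $t\le\ell$. Thus the sum $\sum_\ell(r_t^{\ell-1}-z_t^\ell)$ is finite and telescopes to $\gamma_t+g_t$. Hence

$$W_p=\sum_{\ell\ge1}Y^\ell_p.\tag{5}$$

Fix $p$ and regard $r^\ell$ and $z^\ell$ as vectors in $\mathbb R^p$. Since $\eta_\ell|\xi_t|^2\le1$,

$$\eta_\ell|Y^\ell_t|^2-\eta_\ell|Y^\ell_{t-1}|^2\le2(r_t^{\ell-1}-z_t^\ell)z_t^\ell+(r_t^{\ell-1}-z_t^\ell)^2=(r_t^{\ell-1})^2-(z_t^\ell)^2.\tag{6}$$

Both $z^\ell$ and $Y^\ell_t$ are deterministic linear functions of $r^{\ell-1}$, and (6) holds for every input vector. Summing it over time gives three operator-norm bounds:

- the map $r^{\ell-1}\mapsto z^\ell$ has norm at most $1$;
- each map $r^{\ell-1}\mapsto Y_t^\ell$ has norm at most $\eta_\ell^{-1/2}$;
- consequently, each functional $r^{\ell-1}\mapsto z^\ell_t$ has norm at most $\eta_\ell^{1/2}$.

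The function $z\mapsto z-\operatorname{clip}_\ell(z)$ is odd and $1$-Lipschitz. It follows that all maps $\gamma\mapsto z^\ell$ and $\gamma\mapsto r^\ell$ are odd and $1$-Lipschitz.

We claim that

$$\mathbb E\langle a,r^\ell\rangle^2\le16^{-\ell}|a|^2\qquad(a\in\mathbb R^p).\tag{7}$$

This is clear for $\ell=0$. Suppose it holds for $\ell-1$. The third norm bound and Chebyshev's inequality give

$$\Pr(|z_t^\ell|\ge b_\ell)\le\eta_\ell16^{1-\ell}/b_\ell^2=16^{-\ell}.$$

The function $F(\gamma)=\langle a,r^\ell\rangle$ is odd, so it has mean zero. If $|z^\ell_t|<b_\ell$ at a point $\gamma$, then $r_t^\ell$ vanishes near that point. Therefore, almost everywhere,

$$|\nabla F|^2\le\sum_ta_t^2\,\mathbf 1\{|z_t^\ell|\ge b_\ell\}.$$

Proposition A.1 now proves (7).

By (7) and the second norm bound, the root mean square of $\langle\theta,Y_p^\ell\rangle$ is at most

$$4^{1-\ell}\eta_\ell^{-1/2}|\theta|=16\cdot2^{-\ell}|\theta|/b.$$

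We also have $\langle\theta,Y_p^\ell\rangle=\langle a,r^{\ell-1}-z^\ell\rangle$ with $a_t=\langle\theta,\xi_t\rangle$. By (7) and the first norm bound, its root mean square is at most $2\cdot4^{1-\ell}|a|$. Summing each estimate over $\ell$ in (5) proves the lemma. ∎

### B.2 From the Gaussian walk to two candidates

We use an explicit martingale coupling, in the sense of Strassen (1965). Put $\kappa=3\sqrt{\pi/2}$, so that $\kappa\,\mathbb E|\gamma_t|=3$. Take the functions $g_t$ of Lemma B.1 with $b=\delta/(2\kappa)$.

Together with each $v_t$, we generate an auxiliary pair $(w_t,\gamma_t)\in\mathcal V\times\mathbb R$. Let $\mathcal G_t=\sigma(v_1,\dots,v_t)$, which does not record these pairs. Given the construction up to time $t-1$, define

$$u_t(w)=\kappa\,\mathbb E\big[g_t\big(\gamma_1,\dots,\gamma_{t-1};\xi(w_1),\dots,\xi(w_{t-1}),\xi(w)\big)\,\big|\,\mathcal G_{t-1}\big],\tag{8}$$

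using a regular conditional law. Then $|u_t|\le\delta/2\le1/4$. Put

$$h_t=1+u_t-\mu[u_t],\qquad\alpha_t=\frac1{3+u_t}.$$

We have $|h_t-1|\le\delta$. Also $2h_t\le\frac52+2u_t\le3+u_t$, so $\alpha_th_t\le1/2$.

On $\mathcal V\times\{\pm1\}$, let $\lambda$ be the product of $\mu$ and a fair sign, and let $\lambda'_t=(\alpha_th_t\mu)\otimes\delta_{+1}$. Then $\lambda'_t\le\lambda$. Let $\lambda''_t$ be $\lambda-\lambda_t'$ normalized to have mass one. Using fresh randomness, proceed as follows.

1. Draw $v_t\sim h_t\mu$, as in Algorithm 1.
2. With probability $\alpha_t(v_t)$, let $(w_t,s_t)=(v_t,+1)$. Otherwise draw $(w_t,s_t)\sim\lambda''_t$.
3. Let $\gamma_t$ be $s_t$ times the modulus of an independent standard Gaussian.

Conditionally on the entire past, $(w_t,s_t)$ has law $\lambda$. Hence the pairs $(w_t,\gamma_t)$ are i.i.d. with law $\mu\otimes N(0,1)$. Conditioning on all the $w_t$, we may apply Lemma B.1 to $W_p=\sum_{t\le p}(\gamma_t+g_t)\xi(w_t)$.

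We next show that

$$\sum_{t\le p}\xi(v_t)=\kappa\,\mathbb E[W_p\mid\mathcal G_p].\tag{9}$$

Given $\mathcal G_{t-1}$, the triple $(v_t,w_t,\gamma_t)$ is independent of the earlier auxiliary pairs. Thus $\mathbb E[W_{t-1}\mid\mathcal G_t]=\mathbb E[W_{t-1}\mid\mathcal G_{t-1}]$, and by (8),

$$\kappa\,\mathbb E[W_t-W_{t-1}\mid\mathcal G_t]=\mathbb E\big[(3s_t+u_t(w_t))\xi(w_t)\mid\mathcal G_t\big].\tag{10}$$

The function $(3s+u_t(w))\xi(w)$ has integral $\mu[u_t\xi]$ under $\lambda$ and $\mu[h_t\xi]$ under $\lambda'_t$. These are equal because $\mu[\xi]=0$. Its integral under $\lambda_t''$ therefore vanishes. So (10) equals $\alpha_t(v_t)(3+u_t(v_t))\xi(v_t)=\xi(v_t)$, which proves (9).

Jensen's inequality and Lemma B.1 now give the theorem, since $16\kappa/b=144\pi/\delta<453/\delta$ and $8\kappa/3<11$. ∎

## Appendix C. Proof of Proposition 4.1

### C.1 Regularized duality

Work in $L^2(\mathbb P)$ and put $\rho=\sup_v\|\varphi_v\|$. For $\tau>0$, define

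$$\Sigma_\mu=(C_\mu^{1/2}-\tau)_+,\qquad B_\mu=(\Sigma_\mu+\tau)^{-1},$$

$$M_\tau(\mu)=\operatorname{tr}(B_\mu C_\mu)=\sum_i\min\{s_i,s_i^2/\tau\},\qquad D_\tau(\mu)=\operatorname{tr}\Sigma_\mu+M_\tau(\mu).$$

Let $D_\tau=\sup_\mu D_\tau(\mu)$. Diagonalizing $C_\mu$ gives

$$B_\mu\preceq\tau^{-1}I,\qquad B_\mu C_\mu B_\mu\preceq I,\qquad\operatorname{tr}\Sigma_\mu\le\tfrac12D_\tau(\mu)\le M_\tau(\mu)\le\rho^2/\tau.\tag{11}$$

We call $\mu$ *$\tau$-balanced* if $\|\varphi_v-S[\mu]\|_{B_\mu}^2=M_\tau(\mu)$ for $\mu$-almost every $v$.

**Lemma C.1.**

(i) *There are $\Sigma\succeq0$ and $c$ with $\|c\|\le\rho$ such that*

$$\operatorname{tr}\Sigma+\sup_v\|\varphi_v-c\|^2_{(\Sigma+\tau)^{-1}}=D_\tau,$$

*and no pair $(\Sigma,c)$ gives a smaller value.*

(ii) *For every $D<D_\tau$, some finitely supported $\tau$-balanced $\mu$ has $D_\tau(\mu)>D$.*

*Proof.* Put

$$\Psi(\Sigma,c;\mu)=\operatorname{tr}\Sigma+\int\|\varphi_v-c\|^2_{(\Sigma+\tau)^{-1}}\,d\mu(v).$$

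For fixed $\mu$ and $\Sigma$, the unique best $c$ is $S[\mu]$. Let $(e_i)$ be an orthonormal eigenbasis of $C_\mu$, including its null space, and put $d_i=\langle e_i,\Sigma e_i\rangle$. Cauchy–Schwarz gives $\langle e_i,(\Sigma+\tau)^{-1}e_i\rangle\ge(d_i+\tau)^{-1}$. Hence

$$\Psi\ge\sum_i\Big(d_i+\frac{s_i^2}{d_i+\tau}\Big)\ge D_\tau(\mu).$$

Equality forces $d_i=(s_i-\tau)_+$. It also forces $e_i$ to be an eigenvector of $\Sigma$: by the equality case of Cauchy–Schwarz if $s_i>0$, and by $d_i=0$ otherwise. Thus $(\Sigma_\mu,S[\mu])$ is the unique minimizer, with value $D_\tau(\mu)$. In particular, no pair gives a value below $D_\tau$ in (i).

All these minimizers lie in the convex set

$$\{(\Sigma,c):\Sigma\succeq0,\ \operatorname{tr}\Sigma\le\rho^2/\tau,\ \|c\|\le\rho\}.$$

It is compact for the weak-* topology of the trace class and the weak topology of $L^2(\mathbb P)$. The trace is lower semicontinuous on it, and

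$$\|z\|^2_{(\Sigma+\tau)^{-1}}=\sup_y\{2\langle y,z\rangle-\langle y,(\Sigma+\tau)y\rangle\}$$

is jointly convex and lower semicontinuous. Proposition A.2, applied over finitely supported $\mu$, proves (i). It also shows that such $\mu$ suffice in the definition of $D_\tau$.

For (ii), choose a finite set $\mathcal V_0$ that supports a measure of value greater than $D$. Let $\mu$ maximize $D_\tau(\cdot)$ among measures on $\mathcal V_0$. A maximizer exists because $D_\tau(\cdot)$ is an infimum of affine functions on a simplex. Apply (i) to $\mathcal V_0$. The resulting pair satisfies

$$D_\tau(\mu)\le\Psi(\Sigma,c;\mu)\le\operatorname{tr}\Sigma+\max_{v\in\mathcal V_0}\|\varphi_v-c\|^2_{(\Sigma+\tau)^{-1}}=D_\tau(\mu).$$

Equality in the first step gives $(\Sigma,c)=(\Sigma_\mu,S[\mu])$. Equality in the second makes the integrand constant on the support of $\mu$. ∎

**Lemma C.2.** *If $J_p>0$ and $\tau=J_p/p$, then $D_\tau(\mu)\le2J_p(\mu)$ for all $\mu$, and $J_p/3<D_\tau\le2J_p$.*

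*Proof.* For a given $r$, let $A$ and $A'$ be the two terms in the definition of $J_p(\mu)$. Then $M_\tau(\mu)\le A+A'^2/J_p$. Letting $A+A'$ tend to $J_p(\mu)\le J_p$ gives $M_\tau(\mu)\le J_p(\mu)$. This proves the upper bounds.

Taking $r=\#\{i:s_i>\tau\}$ gives $J_p(\mu)\le M_\tau(\mu)+\sqrt{J_pM_\tau(\mu)}$. If $D_\tau\le J_p/3$, we would obtain $J_p\le(1/3+1/\sqrt3)J_p<J_p$. ∎

### C.2 The case $L^2(\mathbb P)$

Put $N=\sup_\mu\sum_is_i(\mu)$. From the definitions, $J_p(\mu)\uparrow\sum_is_i(\mu)$ as $p\to\infty$, and $D_\tau(\mu)\uparrow2\sum_is_i(\mu)$ as $\tau\downarrow0$. Hence $J_p\uparrow N$ and $D_\tau\uparrow2N$.

Given a factorization (2) of finite cost, define $A:\ell^2\to L^2(\mathbb P)$ by $A\theta=\langle a(\cdot),\theta\rangle$. Its Hilbert–Schmidt norm is $\||a|\|$, and $C_\mu=A\operatorname{Cov}_\mu(\phi)A^*$. So $\sum_is_i(\mu)$ is the trace norm of $A\operatorname{Cov}_\mu(\phi)^{1/2}$, which is at most $\||a|\|\sup_v|\phi(v)|$. Thus $N\le\Gamma_{L^2(\mathbb P)}$.

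Conversely, let $N<\infty$. Consider the pairs $(\Sigma,c)$ with $\|c\|\le\rho$ whose value in Lemma C.1(i) is at most $2N$. They form nonempty compact sets that decrease as $\tau\downarrow0$. Take a pair in their intersection, and write $\Sigma=\sum_id_i\,e_i\otimes e_i$ with $d_i>0$ and $(e_i)$ orthonormal. Define

$$\phi_i(v)=d_i^{-1/2}\langle\varphi_v-c,e_i\rangle,\qquad a_i(x)=d_i^{1/2}e_i(x).$$

Letting $\tau\downarrow0$ shows that $\varphi_v-c\perp\ker\Sigma$ and that $\||a|\|^2+\sup_v|\phi(v)|^2\le2N$. In particular, (2) holds in $L^2(\mathbb P)$ for each $v$.

Average this identity over balls shrinking to a common $\mathbb P$-Lebesgue point of $a$ and $c$. Continuity of $\varphi$ in $x$ shows that (2) holds at that point for all $v$. Almost every point is such a point, so the AM–GM inequality gives $\Gamma_{L^2(\mathbb P)}\le N$.

### C.3 The case $L^\infty$

Put $A=\sup_{\mathbb P}\Gamma_{L^2(\mathbb P)}$. Clearly $A\le\Gamma_{L^\infty}$, so assume $A<\infty$.

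Let $\mathcal K$ be the set of all positive semidefinite functions on $\mathcal V\times\mathcal V$ with diagonal at most $1$, measurable or not. It is convex, and compact under pointwise convergence. Define

$$n_x(K)=\sup_\nu\Big\{2\nu[\varphi(x;\cdot)]-\iint K\,d\nu\,d\nu\Big\},$$

where $\nu$ ranges over finitely supported signed measures of total mass zero. This function of $K$ is nonnegative, convex and lower semicontinuous. A factorization with $|\phi|\le1$ gives a $K$ with $n_x(K)\le|a(x)|^2$.

For a finite set $\mathcal X_0\subset\mathcal X$, consider

$$\mathcal D=\{d\in\mathbb R^{\mathcal X_0}:\text{some }K\in\mathcal K\text{ has }n_x(K)\le d_x\text{ for all }x\in\mathcal X_0\}.$$

It is nonempty, closed, convex and upward closed. If $A^2\mathbf 1\notin\mathcal D$, separation gives a probability $\mathbb P$ on $\mathcal X_0$ with $\inf_{d\in\mathcal D}\mathbb P[d]>A^2$. Since $d\ge0$, we may perturb $\mathbb P$ to have full support on $\mathcal X_0$. This contradicts $\Gamma_{L^2(\mathbb P)}\le A$. Hence $A^2\mathbf 1\in\mathcal D$, and by compactness one $K\in\mathcal K$ satisfies $n_x(K)\le A^2$ for all $x\in\mathcal X$.

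Write $K_v=K(\cdot,v)$. By the Riesz theorem, there is $a(x)$ in the closed span of the differences $K_v-K_{v'}$, of norm at most $A$, with

$$\varphi(x;v)-\varphi(x;v')=\langle a(x),K_v-K_{v'}\rangle_K.$$

The map $a$ is weakly continuous, so the closed span of its range is separable. Let $\phi(v)$ be the projection of $K_v$ onto that span. Then $\langle a(x),\phi(v)\rangle_K=\varphi(x;v)-c(x)$ for a continuous $c$. Thus $\phi$ is weakly Borel, and hence Borel. This factorization proves $\Gamma_{L^\infty}\le A$. ∎

## Appendix D. Proofs of Theorems 4.2 and 4.3

Write $R_j=\sum_{t\le j}(\varphi_{v_t}-S[\mu])$. For $\mathcal F=L^2(\mathbb P)$, we have $j\cdot\mathrm{err}_j=(\mathbb E\|R_j\|^2)^{1/2}$.

### D.1 An energy bound for arbitrary rules

**Lemma D.1.** *If a $q$-candidate rule for $\mu$ satisfies $\mathbb E\|R_j\|^2\le\varepsilon^2$ for all $j\le p$, then, for every $\tau>0$,*

$$\frac1p\sum_{j\le p}\mathbb E\|\varphi_{v_j}-S[\mu]\|_{B_\mu}^2\le2\sqrt{q-1}\,\varepsilon+\frac{\varepsilon^2}{\tau p}.\tag{12}$$

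*If $\mu$ is $\tau$-balanced, the left side equals $M_\tau(\mu)$.*

*Proof.* Write $B=B_\mu$ and $\zeta_v=\varphi_v-S[\mu]$. By a union bound over the candidates, the conditional law of $v_j$ given the earlier selections has a density $h\le q$ with respect to $\mu$. Hence $\mu[(h-1)^2]\le q-1$. Since $\zeta$ has mean zero, Cauchy–Schwarz and (11) give

$$\Big|\int\langle BR_{j-1},\zeta_v\rangle h(v)\,d\mu(v)\Big|\le\sqrt{q-1}\,\|C_\mu^{1/2}BR_{j-1}\|\le\sqrt{q-1}\,\|R_{j-1}\|.$$

Expanding the square, we obtain

$$\mathbb E\|R_j\|_B^2\ge\mathbb E\|R_{j-1}\|_B^2-2\sqrt{q-1}\,\varepsilon+\mathbb E\|\zeta_{v_j}\|_B^2.$$

Sum over $j$ and use $\mathbb E\|R_p\|_B^2\le\varepsilon^2/\tau$. The last assertion holds because the law of $v_j$ is absolutely continuous with respect to $\mu$. ∎

### D.2 Theorem 4.2

**The bounds (3).** Apply Corollary 3.2 to $g=\langle a(x),\phi(\cdot)\rangle$ and take the $\mathcal F$-norm in $x$. This proves the upper bound and the implication $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

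For the lower bound, first let $\mathcal F=L^2(\mathbb P)$. Let $p\to\infty$ in (12) for the measures of Lemma C.1(ii). With (11), this gives $2\sqrt{q-1}\,\mathcal E_q(\infty)\ge D_\tau/2$. By Appendix C.2, the right side tends to $\Gamma_{L^2(\mathbb P)}$ as $\tau\downarrow0$. The $L^\infty$ error dominates every $L^2(\mathbb P)$ error, so Proposition 4.1 gives the $L^\infty$ case.

**The implication $3\Rightarrow1$.** Suppose $\Gamma_{\mathcal F}=\infty$. We construct one $\mu$ for which condition 3 fails.

If $\mathcal F=L^\infty$, choose $\mathbb P_n$ with $\Gamma_{L^2(\mathbb P_n)}\ge2^n$. The mixture $\mathbb P=\sum_{n\ge1}2^{-n}\mathbb P_n$ has $\Gamma_{L^2(\mathbb P)}\ge2^{n/2}$ for all $n$. It therefore suffices to treat $\mathcal F=L^2(\mathbb P)$.

Choose $\tau_n$ with $D_{\tau_n}\ge2^{n^2}$, and choose a $\tau_n$-balanced $\nu_n$ with $D_{\tau_n}(\nu_n)\ge D_{\tau_n}/2$. Put

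$$\mu=\sum_{n\ge1}2^{-n}\nu_n.$$

Fix $n$ and take $\tau=\tau_n$. Write $B=B_\mu$, $B'=B_{\nu_n}$ and $M=M_\tau(\nu_n)$. By (11), $M\ge D_\tau/4$ and $\operatorname{tr}\Sigma_\mu\le D_\tau/2\le2M$. We claim that the set

$$A=\{v:\|\varphi_v-S[\mu]\|_B^2\le M/25\}$$

has measure $\beta:=\nu_n(A)<3/4$.

Put $\zeta_v=\varphi_v-S[\nu_n]$ and $y_v=B'\zeta_v$. Both have mean zero under $\nu_n$. By (11),

$$\int\|y_v\|_{B^{-1}}^2\,d\nu_n=\operatorname{tr}\big((\Sigma_\mu+\tau)B'C_{\nu_n}B'\big)\le3M.$$

Consider

$$T=\iint_{A\times A}\langle y_v-y_{v'},\varphi_v-\varphi_{v'}\rangle\,d\nu_n(v)\,d\nu_n(v').$$

On $A\times A$ we have $\|\varphi_v-\varphi_{v'}\|_B^2\le4M/25$. Cauchy–Schwarz therefore gives

$$T\le(6M)^{1/2}(4M/25)^{1/2}<M.$$

On the other hand, $\|\zeta_v\|_{B'}^2=M$ for $\nu_n$-almost every $v$, and $\int_A\zeta\,d\nu_n=-\int_{A^c}\zeta\,d\nu_n$. Hence

$$T=2\beta^2M-2\Big\|\int_A\zeta\,d\nu_n\Big\|_{B'}^2\ge2M\big(\beta^2-(1-\beta)^2\big)=2M(2\beta-1).$$

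This proves the claim, so $\mu(A^c)\ge2^{-n-2}$.

At every step, all $q$ candidates lie outside $A$ with probability at least $2^{-q(n+2)}$. The left side of (12) is thus at least $2^{-q(n+2)}M/25$, whatever the rule. If $\varepsilon=\sup_jj\cdot\mathrm{err}_j$ were finite, letting $p\to\infty$ would give

$$2\sqrt{q-1}\,\varepsilon\ge2^{\,n^2-q(n+2)}/100\qquad\text{for every }n.$$

This is impossible for any finite $q$. ∎

### D.3 Theorem 4.3

If $J_1=0$, all $\varphi_v$ coincide in $L^2(\mathbb P)$ and there is nothing to prove. Otherwise put $\tau=J_p/p$.

**Lower bound.** Lemmas C.1(ii) and C.2 give a $\tau$-balanced $\mu$ with $M_\tau(\mu)>J_p/6$. For any rule, (12) with $\varepsilon=\max_{j\le p}j\cdot\mathrm{err}_j$ yields

$$J_p/6<2\sqrt q\,\varepsilon+\varepsilon^2/J_p.$$

Since $2/13+1/169<1/6$, we obtain $\varepsilon>J_p/(13\sqrt q)$.

**Upper bound up to width $p$.** Take $(\Sigma,c)$ from Lemma C.1(i), and put $\phi(v)=(\Sigma+\tau)^{-1/2}(\varphi_v-c)$. By Lemma C.2, both $\operatorname{tr}\Sigma$ and $\|\phi(v)\|^2$ are at most $2J_p$.

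Identify $L^2(\mathbb P)$ with a subspace of $\ell^2$. Apply Theorem 3.1 with $\delta=1/2$ and $\xi=(\phi-\mu[\phi])/\sqrt{8J_p}$. Writing $Z_j=\sum_{t\le j}\xi(v_t)$, we have $R_j=\sqrt{8J_p}\,(\Sigma+\tau)^{1/2}Z_j$. Sum each of the two bounds of that theorem over an eigenbasis of $\Sigma$. For $j\le p$, this gives

$$\mathbb E\|R_j\|^2=8J_p\big(\mathbb E\langle Z_j,\Sigma Z_j\rangle+\tau\,\mathbb E\|Z_j\|^2\big)\le8J_p\big(906^2\operatorname{tr}\Sigma+121\,\tau p\big)\le C^2J_p^2.$$

**One rule for all widths.** For $i\ge0$, let $p_i=\sup\{p:J_p\le2^iJ_1\}$. Run consecutive epochs, where epoch $i$ has length $p_i$ and starts afresh the rule just constructed for width $p_i$. If $p_i=\infty$, then $\Gamma_{L^2(\mathbb P)}\le2^iJ_1$ by Proposition 4.1, and we use the rule of Theorem 4.2 from then on.

Every partial sum within epoch $i$ has root mean square norm at most $C2^iJ_1$. If step $p$ belongs to epoch $i\ge1$, then $p>p_{i-1}$, so $J_p>2^{i-1}J_1$. The same inequality holds trivially for $i=0$. By the triangle inequality,

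$$p\cdot\mathrm{err}_p\le C2^{i+1}J_1\le4CJ_p.\qquad∎$$

## Appendix E. Proof of Proposition 5.1

Let $\mu^\circ$ be the uniform distribution. By Proposition A.3(i), the nonzero $s_i(\mu^\circ)$ are the nonzero numbers $|\sigma_n|/N_n$ with $n\ge1$, each repeated $N_n$ times.

(i) Proposition 4.1 gives $\sum_{n\ge1}|\sigma_n|\le\Gamma_{L^2(\mathbb P)}\le\Gamma_{L^\infty}$. If the sum is finite, the Gegenbauer series converges uniformly to $\sigma$. The reverse inequality then follows from the factorization

$$c=\sigma_0,\qquad\phi(v)=\bigoplus_{n\ge1}|\sigma_n|^{1/2}H_n(v),\qquad a(x)=\bigoplus_{n\ge1}\operatorname{sign}(\sigma_n)|\sigma_n|^{1/2}H_n(x).$$

(ii) By rotation invariance, $\|\varphi_v-S[\mu^\circ]\|_{B_{\mu^\circ}}$ does not depend on $v$. So $\mu^\circ$ is $\tau$-balanced for every $\tau$, and Lemma C.1(i) gives $D_\tau=D_\tau(\mu^\circ)$. The lower bound in Appendix D.3 therefore applies to $\mu^\circ$. Lemma C.2 also gives

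$$J_p(\mu^\circ)\le J_p\le6J_p(\mu^\circ).$$

By Proposition A.3(ii), $s_i(\mu^\circ)\asymp i^{-\beta}$ with $\beta=\frac12+\frac{2k+1}{2m}$. Hence

$$J_p\asymp\inf_{r\ge1}\Big\{\sum_{i\le r}i^{-\beta}+\sqrt p\,r^{1/2-\beta}\Big\}.$$

This has order $1$, $\log p$ or $p^{1-\beta}$ according as $\beta>1$, $\beta=1$ or $\beta<1$. Theorem 4.3 completes the proof.

(iii) Suppose $\sigma(t)=\sum_na_nt^n$ with summable coefficients. The identity $(x\cdot v)^n=\langle x^{\otimes n},v^{\otimes n}\rangle$ gives a factorization as in (i), with constant $\sum_{n\ge1}|a_n|$ in every dimension.

Conversely, write $\sigma^{(m)}_n$ for the coefficients in dimension $m$, and suppose $\sum_{n\ge1}|\sigma_n^{(m)}|\le A$ for all $m$. We also have $|\sigma_0^{(m)}|\le\sup|\sigma|$. Pass to a subsequence of dimensions along which $\sigma_n^{(m)}\to a_n$ for every $n$. By Fatou's lemma, $\sum_{n\ge1}|a_n|\le A$. For $|t|<1$, Proposition A.3(iii) and dominated convergence give

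$$\sigma(t)=\lim_m\sum_n\sigma_n^{(m)}t^n=\sum_na_nt^n.$$

Both sides are continuous on $[-1,1]$, so the identity extends to the endpoints. ∎
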